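# Linear Label Ranking in Ulam Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function ranks $k$ labels by the coordinates of $Wx$, where $x\in\mathbb R^d$. Fotakis, Kalavasis, Kontonis and Tzamos learn such functions to normalized Kendall's Tau distance $\epsilon$ from $\widetilde O(d/\epsilon)$ noisy rankings under Gaussian marginals. We ask for the cost of the stronger Ulam guarantee: on average, all but $\epsilon k$ labels must be in exactly the right relative order. Their result gives $\widetilde O(dk/\epsilon)$ samples for this task.

For Gaussian marginals and bounded noise of any fixed rate below $1/2$, we give a proper polynomial-time learner that uses $\widetilde O((d+k\sqrt d)/\epsilon)$ samples. This is optimal up to logarithmic factors when $d\ge k^2$. For arbitrary marginals, $\Omega(dk^{0.27}/\epsilon)$ samples are necessary when $d\ge k^{0.61}$, even without noise, and no bound polynomial in $d$ and $\log k$ holds. For every marginal, $\widetilde O(d\sqrt k/\epsilon)$ samples suffice information-theoretically.

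## 1 Introduction

In label ranking, the learner must predict an ordering of $k\ge2$ labels from a feature vector. The basic parametric model is the class of Linear Sorting Functions (LSFs) $\sigma_W(x)=\mathrm{argsort}(Wx)$, where $W\in\mathbb R^{k\times d}$. We use the noise model of Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22], who studied it for the standard Gaussian marginal $\mathcal N_d$.

**Definition 1 (Bounded Noise).** Fix $\eta\in[0,1/2)$, a marginal $\mathcal D_x$, and a target $W^\star$ whose $k$ scores are almost surely distinct. An *$\eta$-noisy example* is a pair $(x,\pi)$ with $x\sim\mathcal D_x$ such that, given $x$, each pair of labels is ordered differently by $\pi$ and $\sigma_{W^\star}(x)$ with probability at most $\eta$. The flips may depend on $x$ and on one another.

The Kendall's Tau (KT) distance $\Delta_{\rm KT}$ is the fraction of inverted pairs. In this distance, [FKKT22] need only $\widetilde O(d/\epsilon)$ examples, although the model has $dk$ parameters. However, the KT distance barely registers local errors. Swapping $k/2$ disjoint adjacent pairs moves every label and costs only $1/(k-1)$. A classical metric that does register such errors is Ulam's.

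**Definition 2 (Ulam Distance).** $\Delta_{\rm Ul}(\pi,\sigma)$ is the smallest fraction of the labels whose deletion makes $\pi$ and $\sigma$ identical. A hypothesis $h$ is *$\epsilon$-close* to the target if $\mathbf E_{x\sim\mathcal D_x}[\Delta_{\rm Ul}(h(x),\sigma_{W^\star}(x))]\le\epsilon$.

The swaps above have Ulam distance $1/2$. In general $\Delta_{\rm KT}/2\le\Delta_{\rm Ul}\le k\Delta_{\rm KT}/2$. Hence the algorithm of [FKKT22] is $\epsilon$-close after $\widetilde O(dk/\epsilon)$ examples, and we know of no better earlier bound.

*Is the factor $k$ necessary, or is Ulam distance as cheap as Kendall's Tau?*

### 1.1 Our Results

The answer depends on the marginal. Throughout, $\widetilde O$ hides factors polylogarithmic in $d,k,1/\epsilon,1/\delta$ and $1/(1-2\eta)$.

**Theorem 1 (Proper Learning under Gaussian Marginals).** *Let $\mathcal D_x=\mathcal N_d$, $\eta\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that draws*
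$$N=\widetilde O\left(\frac{d+k\sqrt d}{\epsilon\,(1-2\eta)^{10}}\right)$$
*$\eta$-noisy examples, runs in $\mathrm{poly}(N)$ time and, with probability at least $1-\delta$, outputs an LSF that is $\epsilon$-close to the target.*

For $d\ge k^2$ and fixed $\eta$ this is $\widetilde O(d/\epsilon)$, which is optimal up to logarithmic factors (Remark 1). The rows of $W^\star$ may be collinear or clustered at many scales. In contrast, arbitrary marginals force a power of $k$ in the same regime.

**Theorem 2 (Distribution-Free Lower Bound).** *Let $\epsilon\le1/64$ and $\delta\le1/100$. Suppose that a learner, proper or not, is $\epsilon$-close with probability $1-\delta$ after $N$ noiseless examples, for every marginal and every target.*

1. *If $d\ge k^{0.61}$, then $N=\Omega(d\,k^{0.27}/\epsilon)$.*
2. *If $k=2^d$ and $d$ is large, then $N\ge d^{\,\Omega(\log d/\log\log d)}/\epsilon$.*

Nothing similar happens in KT distance, where the VC bound for each pair gives $\widetilde O(d/\epsilon)$ under every marginal. The full factor $k$, however, is never needed.

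**Theorem 3 (Distribution-Free Upper Bound).** *For every marginal, $\widetilde O\big(d\sqrt k/(\epsilon(1-2\eta)^2)\big)$ $\eta$-noisy examples suffice to output an $\epsilon$-close LSF with probability $1-\delta$. The learner is efficient when $\eta=0$; we claim no running time bound for $\eta>0$.*

Two gaps remain. We do not know whether the term $k\sqrt d$ in Theorem 1 can be removed when $d<k^2$. We also do not determine the distribution-free exponent of $k$ within $[0.27,0.5]$.

### 1.2 Our Techniques

**Pooling the pairs.** The comparisons of one pair locate its hyperplane only to an angle of about $d/N$. Errors of this size create about $k^2d/N$ inversions, so in general each pair must benefit from the others. The difficulty is that the useful combinations of pairs depend on the unknown geometry of $W^\star$.

Our algorithm does not estimate this geometry. It maintains a low-dimensional subspace, fits every pair inside it, and records a convex constraint from the gradient at each fit. It then enlarges the subspace by the directions on which the gradients at a common label agree.

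The geometry enters only in the analysis. If a solution of the constraints has large Ulam error, its inversions contain large matchings. Averaging these matchings over $x$ gives a weighted graph in which the edges at any label carry nearly uncorrelated sampling noise. On an expander inside this graph, the distance of the rows from the subspace must shrink geometrically, which leads to a contradiction.

**Rankings as locally decodable codes.** For Theorem 2, we build rows that encode many more than $d$ bits. Each example decodes one bit simultaneously from $\Omega(k)$ disjoint pairs of rows. The resulting ranking reveals no other bit, while a wrong guess of this bit inverts all of those pairs.

### 1.3 Related Work

**Label ranking.** The closest work is [FKKT22]. We follow it in finding a proper hypothesis through a cone program with a bit-complexity argument, and in using a Natarajan-type dimension. Other ranking losses are studied in [KGdB18, RST23]. Alon, Moran and Moran [AMM26] learn a single geometric ranking from counterexamples. Diakonikolas, Iakovidis and Ma [DIM26] learn Gaussian multiclass classifiers one pair at a time.

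**Noisy halfspaces.** Localization to a band is the method of [ABL17, ZSA20]. Stationary points of a smoothed loss were used for Massart noise in [DKTZ20], and Claim 1 is a form of the estimate behind that work. Growing a subspace iteratively appears in the learning of multi-index models [DIKZ25]. Extracting an expander by maximizing a density goes back to Komlós and Szemerédi [KS96].

**Codes.** Our lower bound is a real-valued version of matching vector codes [Efr12], and is closest to the two-server scheme of Dvir and Gopi [DG16]. Its set systems are those of Frankl and Wilson [FW81]. The subsampling in Theorem 3 is the argument of Katz and Trevisan [KT00].

## 2 Notation and Preliminaries

Let $\gamma=1-2\eta$. For a pair $e=(i,j)$ and a matrix with distinct rows, write $W_e=W_i-W_j$ and $w_e=W_e/\|W_e\|$. Let $y_e=1$ if $\pi$ ranks $i$ above $j$, and $y_e=-1$ otherwise. Definition 1 gives
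$$\mathbf E[y_e\,(w_e^\star\cdot x)\mid x]\ge\gamma\,|w_e^\star\cdot x|.$$
Each unordered pair is counted once. In a sum over $e\ni i$, pairs are oriented as $(i,j)$.

The orthogonal projection onto $U$ is $P_U$. For unit vectors, $\sin(u,v)=\|P_{u^\perp}v\|=\|uu^\top-vv^\top\|$, so this quantity obeys the triangle inequality. Running times count arithmetic operations.

The quantity $k\Delta_{\rm Ul}$ is the size of a minimum vertex cover of the graph of inverted pairs. So if $\nu$ is the size of a maximum matching in that graph,
$$\nu\le k\Delta_{\rm Ul}\le2\nu.\tag{1}$$

**Fact 1** ([ZSA20]; see [FKKT22, Lemma 6])**.** *Under $\mathcal N_d$ and Massart noise of rate $\eta$, the normal of a homogeneous halfspace can be found to within angle $\pi/8$, with probability $1-\delta$, from $\widetilde O(d/\gamma^6)$ examples in polynomial time.*

**Fact 2** (Cheeger's inequality [Chu97])**.** *Suppose that a graph with edge weights $r_{ij}$ has positive weighted degrees $\deg_i$, and that each cut has weight at least $\varphi$ times the smaller of the total degrees of its sides. Then all vectors $z_i$ with $\sum_i\deg_iz_i=0$ satisfy $\sum_i\deg_i\|z_i\|^2\le2\varphi^{-2}\sum_{\{i,j\}}r_{ij}\|z_i-z_j\|^2$.*

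**Fact 3** (Matrix Bernstein [Tro12])**.** *Let $Z$ be a random $d_1\times d_2$ matrix with $\|Z\|\le R$ and $\|\mathbf EZZ^\top\|,\|\mathbf EZ^\top Z\|\le\sigma^2$. With probability $1-(d_1+d_2)e^{-L}$, the mean of $n$ independent copies is within $O(\sigma\sqrt{L/n}+RL/n)$ of $\mathbf EZ$ in operator norm.*

## 3 Learning LSFs with Bounded Noise in Ulam Distance

In this section $\mathcal D_x=\mathcal N_d$. Its main result is the following.

**Theorem 4 (Pooled Constraints).** *Algorithm 1 draws $\widetilde O((d+k^2)/(\epsilon\gamma^{10}))$ examples and records second-order cone constraints on $W$ in polynomial time. With probability at least $1-\delta$, the following hold for every $W$ with distinct rows.*

1. *If $\|w_e-w_e^\star\|\le\zeta$ for all $e$, then $W$ is feasible. Here $\zeta\in(0,1)$ is inverse polynomial in the number of examples.*
2. *If $W$ is feasible, then $\sigma_W$ is $\epsilon$-close to the target.*

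### 3.1 The Proof of Theorem 1: Properly Learning LSFs

Let $s=\lceil\sqrt d\rceil$. If $k\le2s$, we run Algorithm 1 on all labels.

Otherwise, split the labels into at most $2k/s$ blocks of size at most $s$. Run the algorithm on each union of two blocks with accuracy $\epsilon'=\epsilon s/(4k)$ and confidence $\delta/k^2$, reusing the same $\widetilde O(k\sqrt d/(\epsilon\gamma^{10}))$ examples. Collect all the constraints. Vertex covers of the inversions within these unions together cover all inversions. Hence every feasible $W$ with distinct rows has
$$\mathbf E[k\Delta_{\rm Ul}]\le\tfrac12(2k/s)^2\cdot2s\epsilon'=\epsilon k.$$

It remains to find such a matrix. To force distinct rows, add the constraints $u_e\cdot W_e\ge1$, with $u_e$ as in (2) below. Take a power of two $\zeta'\in[\zeta/(16d),\zeta/(8d)]$, and round the coordinates of $w_e^\star$ to multiples of $\zeta'$, obtaining $\widetilde w_e$. Consider the linear system
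$$\|W_e-t_e\widetilde w_e\|_\infty\le\zeta't_e,\qquad t_e\ge1/\zeta'\qquad\text{for all }e.$$
A multiple of $W^\star$ solves it, so it has a solution of polynomial bit length [Sch98].

Every matrix within Frobenius distance $1$ of that solution satisfies $\|W_e/t_e-w_e^\star\|\le\zeta/2$. Such a matrix is feasible by Item 1, and it meets the added constraints by (2). Thus the feasible set contains a unit ball within distance $2^{\mathrm{poly}(N)}$ of the origin, and the ellipsoid method finds a feasible point in polynomial time. ∎

**Remark 1.** If $W_i^\star=i\,w$, the target ranking is a fixed order or its reverse, according to $\mathrm{sgn}(w\cdot x)$. These two rankings are at Ulam distance at least $1/2$. Rounding an $\epsilon$-close hypothesis to the nearer one learns the halfspace to error $4\epsilon$. So for $d\ge2$ and small $\epsilon,\delta$, $\Omega(d/\epsilon)$ examples are necessary [Lon95].

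### 3.2 The Algorithm and the Proof of Theorem 4

For a large absolute constant $C_0$, set
$$L=C_0\log\frac{2dk}{\epsilon\gamma\delta},\qquad\tau=\frac{\gamma\epsilon}{L^3},\qquad\xi=\frac\gamma{L^2},\qquad T=\Big\lceil\frac{L^4}{\gamma^2}\Big\rceil,\qquad n=\Big\lceil\frac{L^3T(d+k^2)}{\gamma\xi^4\tau}\Big\rceil.$$
We use freely that $L$ is large and that $n\le e^{L/100}$. Let $\Theta$ be the set of powers of two in $[\tau/k,1]$, so $|\Theta|\le L$.

A *probe* $p=(e,\rho)$ consists of a pair $e$ and a scale $\rho\in\Theta$. Its *width* is $b_p=\gamma\rho/14$, and we write $p\ni i$ if $i\in e$. Let $\psi_b(t)=b^{-1}\max\{0,1-|t|/b\}$, a probability density on $[-b,b]$. For a unit vector $v$, define
$$G_p(v)=\mathbf E\big[y_e\,\psi_{b_p}(v\cdot x)\,P_{v^\perp}x\big].$$

**Algorithm 1 (`PooledLSF`).**

1. For each $e$, use Fact 1 to find a unit vector $u_e$ within angle $\pi/8$ of $w_e^\star$. Record
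$$u_e\cdot W_e\ge\|W_e\|/\sqrt2.\tag{2}$$
2. For each $\theta\in\Theta$, perform a *run*. Initialize $U$ to an arbitrary line through the origin and repeat the following *round* $2T$ times, using all probes with $\rho\ge\theta$.
   - **(a)** Draw three fresh batches of $n$ examples. Let $\widehat G_p^1,\widehat G_p^2,\widehat G_p^3$ be the corresponding empirical versions of $G_p$.
   - **(b)** For each probe, find a unit vector $v_p\in U$ with $\|P_U\widehat G_p^1(v_p)\|\le\xi$.
   - **(c)** Set $g_p=P_{U^\perp}\widehat G_p^2(v_p)$ and $g_p'=P_{U^\perp}\widehat G_p^3(v_p)$. Record
   $$g_p\cdot W_e\ge\tfrac\gamma7\|P_{v_p^\perp}W_e\|-b_p\,u_e\cdot W_e.\tag{3}$$
   - **(d)** For each label $i$, let $U_i=\mathrm{span}\{g_p:p\ni i\}$, and let $H_i$ have the columns $P_{U_i}g_p'$ for $p\ni i$. Let $V_i$ be spanned by the left singular vectors of $H_i$ with singular value at least $\xi\sqrt{\tau/\theta}$.
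   - **(e)** Replace $U$ by $U+\sum_iV_i$.

The vector $P_U\widehat G_p^1(v)$ is the gradient, on the unit sphere of $U$, of the empirical mean of $y_e\int_0^{v\cdot x}\psi_{b_p}$. This function is bounded by $1$. It is $O(dL/b_p^2)$-smooth when all examples satisfy $\|x\|^2\le dL$, and we abort otherwise. Hence gradient ascent performs Step (b) in polynomial time. Step 2 uses $6T|\Theta|n$ examples, which gives the stated sample size.

**Claim 1.** *Every unit vector $v$ satisfies $\|G_p(v)\|\le1/3$ and $G_p(v)\cdot w_e^\star\ge\frac\gamma6\sin(v,w_e^\star)-b_p/2$.*

*Proof.* Let $\mu=\mathbf E\,\psi_{b_p}(v\cdot x)\in[0.24,0.4]$. Since $P_{v^\perp}x$ is independent of $v\cdot x$, we have $\|G_p(v)\|\le\mu\sqrt{2/\pi}\le1/3$.

Next, write $w_e^\star\cdot P_{v^\perp}x=w_e^\star\cdot x-(w_e^\star\cdot v)(v\cdot x)$. Given $v\cdot x$, the mean of $|w_e^\star\cdot x|$ is at least $\sqrt{2/\pi}\sin(v,w_e^\star)$. Therefore $G_p(v)\cdot w_e^\star\ge\mu\big(\gamma\sqrt{2/\pi}\sin(v,w_e^\star)-b_p\big)$. ∎

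Within a round, write $\bar g_p=P_{U^\perp}G_p(v_p)$ and $\psi_p=\psi_{b_p}(v_p\cdot x)$. The next lemma, proved in Section 3.5, is our only use of the randomness of the sample.

**Lemma 1 (Sampling Errors).** *With probability at least $1-\delta$, Step 1 succeeds, all examples satisfy $\|x\|^2\le dL$, and the following hold in every round, for every probe $p=(e,\rho)$ and label $i$.*

1. $\|P_UG_p(v_p)\|\le2\xi$.
2. $|(g_p-\bar g_p)\cdot w_e^\star|\le\xi\|P_{U^\perp}w_e^\star\|$.
3. $\|P_{U_i}(g_p'-\bar g_p)\|\le\xi$ *whenever* $p\ni i$.
4. *For all nonnegative coefficients $(c_p)_{p\ni i}$,*
$$\Big\|\sum_{p\ni i}c_p(g_p-\bar g_p)\Big\|^2\le\gamma\xi^4\tau\Big(\mathbf E\Big(\sum_{p\ni i}c_p\psi_p\Big)^2+\sum_{p\ni i}\frac{c_p^2}{b_p}\Big).$$

We assume this event in the rest of this subsection and in Section 3.4.

**Proof of Item 1 of Theorem 4.** Let $s=\sin(v_p,w_e^\star)$. The vector $P_UG_p(v_p)$ is orthogonal to $v_p$, so its inner product with $w_e^\star$ is at most $2\xi s$. Also $\|P_{U^\perp}w_e^\star\|\le s$, because $v_p\in U$. Since $\gamma/6-3\xi\ge\gamma/7$, Claim 1 and Lemma 1 give
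$$\min\{\bar g_p\cdot w_e^\star,\;g_p\cdot w_e^\star\}\ge\tfrac\gamma7\sin(v_p,w_e^\star)-b_p/2.\tag{4}$$
As $u_e\cdot w_e^\star\ge0.9$, the vector $w_e^\star$ satisfies (2) with constant slack and (3) with slack $0.4b_p$. The constraints are homogeneous and $\|g_p\|\le\sqrt{dL}/b_p$, so an inverse polynomial $\zeta$ suffices. ∎

For Item 2, we convert matchings of inversions into edge weights that do not concentrate on nearly parallel pairs at any label.

**Definition 3 (Spread Weights).** Weights $r_e\ge0$ are *$\theta$-spread for $W$* if, for every label $i$ and every $e\ni i$,
$$\sum_{f\ni i}\frac{r_f}{\max\{\theta,\sin(w_e,w_f)\}}\le1.$$
In particular, $r_e\le\theta$.

**Lemma 2 (From Inversions to Spread Weights).** *Let $W,W'$ have distinct rows, let $\theta\in\Theta$ and $K\ge1$, and let $E$ be a set of pairs with $\|w_e-w_e'\|\le K\theta$. Let $\nu_E(x)$ be the size of a largest matching in $E$ whose pairs are inverted between $\sigma_W(x)$ and $\sigma_{W'}(x)$. There are weights $r$, supported on $E$ and $\theta$-spread for $W$, with*
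$$\mathbf E\,\nu_E\le2KL^{3/2}\sum_er_e+\tau.$$

**Lemma 3 (Far Pairs Have Small Weight).** *Fix $T$ consecutive rounds of run $\theta$ and a feasible $W$ with distinct rows. Call a pair $e$ far if $\sin(v_{(e,\theta)},w_e)\ge\theta$ in each of these rounds. If $r$ is supported on far pairs and is $\theta$-spread for $W$, then $\sum_er_e\le2\tau k$.*

**Proof of Item 2 of Theorem 4.** Let $W$ be feasible and put $\theta_e=\sin(w_e,w_e^\star)$. By (2), the angle between these two vectors is at most $3\pi/8$. Hence $\|w_e-w_e^\star\|\le2\theta_e$, and $e$ is inverted with probability at most $\theta_e$.

For $\theta\in\Theta$, let $E_\theta=\{e:4\theta/\gamma\le\theta_e<8\theta/\gamma\}$. A pair in none of these classes has $\theta_e\le8\tau/(\gamma k)$. Together, such pairs contribute at most $4\tau k/\gamma$ inversions in expectation.

We claim that each $e\in E_\theta$ is far for $W^\star$ in the first $T$ rounds of run $\theta$, or far for $W$ in the last $T$ rounds. Suppose that the first alternative fails. Since $U$ only grows, $\|P_{U^\perp}w_e^\star\|<\theta$ throughout the last $T$ rounds. In those rounds the probe $p=(e,\theta)$ has $\bar g_p\cdot w_e^\star\le\theta/3$, so (4) gives $\sin(v_p,w_e^\star)\le3\theta/\gamma$. The triangle inequality then gives $\sin(v_p,w_e)\ge\theta$, which proves the claim.

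Split $E_\theta$ into two parts accordingly. Apply Lemmas 2 and 3 to each part with $K=16/\gamma$, using the feasible matrix $W^\star$ for the first part and $W$ for the second. By (1),
$$\mathbf E[k\Delta_{\rm Ul}]\le2\Big(\frac{4\tau k}\gamma+2L\Big(\frac{64L^{3/2}\tau k}\gamma+\tau\Big)\Big)\le\epsilon k.\qquad∎$$

### 3.3 The proof of Lemma 2

Choose a largest inverted matching $M(x)\subseteq E$ by a fixed rule. Let $\mathcal G$ be the event that, for all pairs $e$ and $f$, both $(w_f-w_f')\cdot x$ and $(P_{w_f^\perp}w_e)\cdot x$ lie within $\sqrt L$ standard deviations of zero. Set $r_f'=\Pr[\mathcal G,\ f\in M(x)]$. Then
$$\mathbf E\,\nu_E\le\sum_fr_f'+k^5e^{-L/2}\le\sum_fr_f'+\tau.$$

On $\mathcal G$, an inverted pair $f\in E$ satisfies $|w_f\cdot x|\le|(w_f-w_f')\cdot x|\le\sqrt LK\theta$. Hence for every $e$,
$$|w_e\cdot x|\le|w_f\cdot x|+\sqrt L\sin(w_e,w_f)\le2K\sqrt L\max\{\theta,\sin(w_e,w_f)\}.$$
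At most one pair $f\ni i$ belongs to $M(x)$. Therefore
$$\sum_{f\ni i}\frac{r_f'}{\max\{\theta,\sin(w_e,w_f)\}}\le2K\sqrt L\;\mathbf E\min\Big\{\frac1\theta,\frac1{|w_e\cdot x|}\Big\}\le2K\sqrt L\Big(2+\ln\frac1\theta\Big).$$
So $r=r'/(2KL^{3/2})$ is $\theta$-spread. ∎

### 3.4 The proof of Lemma 3

Suppose that $\sum_er_e>2\tau k$. We first pass to an expander.

**Claim 2.** *Some induced subgraph has all weighted degrees $\deg_i\ge\tau$ and satisfies*
$$\sum_i\deg_i\|z_i\|^2\le L^2\sum_{\{i,j\}}r_{ij}\|z_i-z_j\|^2\qquad\text{whenever }\sum_i\deg_iz_i=0.\tag{5}$$

*Proof.* Let $\kappa=1/\log_2k$, and let $r(S)$ be the weight induced on $S$. Choose a nonempty $S$ maximizing $r(S)/|S|^{1+\kappa}$. Comparison with $[k]$ gives $r(S)/|S|\ge\tau$. Comparison with $S\setminus\{i\}$ gives $\deg_i\ge r(S)/|S|$.

Consider a cut of $S$ whose sides induce fractions $\alpha\le\beta$ of $r(S)$. Maximality gives $\alpha^{1/(1+\kappa)}+\beta^{1/(1+\kappa)}\le1$. As $\alpha\le1/2$, the fraction that is cut is
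$$\chi=1-\alpha-\beta\ge\alpha^{1/(1+\kappa)}-\alpha\ge\alpha(2^{\kappa/2}-1)\ge\alpha\kappa/3.$$
The smaller total degree of a side is $(2\alpha+\chi)r(S)$. So Fact 2 applies with $\varphi=\kappa/7$. ∎

Restrict $r$ to this subgraph, which keeps it $\theta$-spread. Translate the rows so that $\sum_i\deg_iW_i=0$. Consider one of the $T$ rounds, with subspace $U$, and define
$$R_i=P_{U^\perp}W_i,\qquad\Phi=\sum_i\deg_i\|R_i\|^2.$$
Let $\Phi'$ be the value of this potential after the round. The subspace $V=\sum_iV_i$ is orthogonal to $U$, so $\Phi-\Phi'=\sum_i\deg_i\|P_VR_i\|^2$.

**Choosing a probe for each edge.** Let $\rho_e$ be the largest element of $\Theta$ that is at most $\max\{\theta,\|P_{U^\perp}w_e\|\}$. We use the subscript $e$ for the probe $(e,\rho_e)$, and put $s_e=\sin(v_e,w_e)$.

We have $s_e\ge\rho_e$. If $\rho_e=\theta$, this holds because $e$ is far. Otherwise it holds because $v_e\in U$. Constraint (3) therefore gives $g_e\cdot w_e\ge\gamma s_e/14$. Define
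$$a_e=\rho_e\|W_e\|,\qquad A=\sum_er_ea_e^2,\qquad A_i=\sum_{e\ni i}r_ea_e^2,$$
$$c_e=r_ea_e\frac{\rho_e}{s_e},\qquad F_i=\sum_{e\ni i}c_eg_e.$$
For $e=(i,j)$ we have $\|R_i-R_j\|\le2a_e$, so (5) bounds $\Phi$. Moreover, $g_e$ lies in $U^\perp$ and changes sign when $e$ is reversed. These two observations give
$$\Phi\le4L^2A,\qquad\sum_iF_i\cdot R_i=\sum_ec_e\,g_e\cdot W_e\ge\frac\gamma{14}A.\tag{6}$$

The algorithm does not know the coefficients $c_e$. The next claim shows that it nevertheless captures the vectors $F_i$.

**Claim 3.** *For every $i$, $\|F_i\|\le\sqrt{\deg_iA_i}$ and $\|P_{V^\perp}F_i\|\le3\xi\sqrt{\deg_iA_i}$.*

*Proof.* All sums are over edges at $i$. From $c_e\le r_ea_e$ and $r_e\le\theta$, we get
$$\sum_ec_e\le\sqrt{\deg_iA_i},\qquad\sum_ec_e^2\le\theta A_i.\tag{7}$$

Let $\omega_{ef}=\max\{\rho_e,\rho_f,\sin(v_e,v_f)\}$. We have $\psi_e\le1/b_e$ and $\mathbf E\psi_e\le1$. Given $v_e\cdot x$, the variable $v_f\cdot x$ has density at most $1/\sin(v_e,v_f)$. Consequently
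$$\mathbf E[\psi_e\psi_f]\le\frac1{\max\{b_e,b_f,\sin(v_e,v_f)\}}\le\frac{14}{\gamma\,\omega_{ef}}.$$
By the triangle inequality,
$$\max\{\theta,\sin(w_e,w_f)\}\le s_e+s_f+\sin(v_e,v_f)\le3\,\omega_{ef}\frac{s_es_f}{\rho_e\rho_f}.$$
Combining these bounds with $a_ea_f\le(a_e^2+a_f^2)/2$ and Definition 3,
$$\mathbf E\Big(\sum_ec_e\psi_e\Big)^2\le\frac{42}\gamma\sum_{e,f}\frac{r_er_fa_ea_f}{\max\{\theta,\sin(w_e,w_f)\}}\le\frac{42}\gamma A_i.$$
Also $\sum_ec_e^2/b_e\le14A_i/\gamma$ by (7). Let $\bar F_i=\sum_ec_e\bar g_e$. Item 4 of Lemma 1 and $\deg_i\ge\tau$ give
$$\|F_i-\bar F_i\|^2\le56\,\xi^4\tau A_i\le\xi^2\deg_iA_i.\tag{8}$$
Since $\|\bar F_i\|\le\frac13\sum_ec_e$, the first assertion follows.

For the second, note that $F_i\in U_i$, so
$$F_i=P_{U_i}(F_i-\bar F_i)+\sum_ec_eP_{U_i}(\bar g_e-g_e')+\sum_ec_eP_{U_i}g_e'.$$
By (8), (7) and Item 3 of Lemma 1, each of the first two terms has norm at most $\xi\sqrt{\deg_iA_i}$. The third term is a combination of columns of $H_i$. Its distance from $V_i$ is at most $\xi\sqrt{\tau/\theta}\cdot\sqrt{\theta A_i}\le\xi\sqrt{\deg_iA_i}$. ∎

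**The contradiction.** Since $\sum_iA_i=2A$, Claim 3 and the Cauchy–Schwarz inequality give
$$\sum_iF_i\cdot R_i\le\sum_i\big(\|F_i\|\|P_VR_i\|+\|P_{V^\perp}F_i\|\|R_i\|\big)\le\sqrt{2A}\big(\sqrt{\Phi-\Phi'}+3\xi\sqrt\Phi\big).$$
By (6), the left side is at least $\gamma A/14$, while $3\xi\sqrt\Phi\le6\gamma\sqrt A/L$. Hence in each of the $T$ rounds,
$$\Phi-\Phi'\ge\frac{\gamma^2A}{900}\ge\frac{\gamma^2}{3600L^2}\Phi.\tag{9}$$

Let $B=\sum_er_e\|W_e\|^2>0$. By (5), the potential starts at no more than $L^2B$. By (9), it is at most $L^2Be^{-L^2/4000}$ at the start of the last round. But $A\ge\theta^2B$ always holds, so the first inequality of (9) shows that it is then at least $\gamma^2\theta^2B/900\ge L^2Be^{-L}$. This is a contradiction. ∎

### 3.5 The proof of Lemma 1

Step 1 is covered by Fact 1 with confidence $\delta/k^2$. Each example violates $\|x\|^2\le dL$ with probability at most $e^{-L/4}$. Now fix a round of run $\theta$, and suppose that Item 3 held in the earlier rounds.

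**The subspace stays small.** Each earlier $H_i$ had at most $kL$ columns, each of norm at most $1/3+\xi\le1$. Thus $\dim V_i\le kL\theta/(\xi^2\tau)$. Put $m=4TLk^2\theta/(\xi^2\tau)$ and $b=\gamma\theta/14$. Using $\theta\ge\tau/k$, we obtain
$$\dim U\le m,\qquad\dim U_i\le kL\le m,\qquad nb_p\ge nb\ge\frac{L^2m}{56\,\xi^2}.\tag{10}$$

**Items 1–3.** For unit vectors $z\perp v$, the variable $X=y_e\psi_{b_p}(v\cdot x)(z\cdot x)$ satisfies $\mathbf E|X|^j\le\frac{j!}2b_p^{1-j}$ for all $j\ge2$. By Bernstein's inequality, its empirical mean errs by more than $\xi/4$ with probability at most $2e^{-nb_p\xi^2/64}$.

Fix a subspace $Y\perp v$ of dimension at most $m$. A $\frac12$-net of its unit sphere and (10) give
$$\Pr\big[\|P_Y(\widehat G_p(v)-G_p(v))\|>\xi/2\big]\le e^{-2Lm}.$$
Taking $Y=\mathrm{span}(P_{U^\perp}w_e^\star)$ for the second batch gives Item 2. Taking $Y=U_i$ for the third batch gives Item 3. In both cases $Y$ and $v_p$ are determined by earlier batches.

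For Item 1, take $Y=U\cap v^\perp$. Both $G_p$ and $\widehat G_p^1$ are $(3dL/b^2)$-Lipschitz on the unit sphere. A net of at most $e^{Lm}$ unit vectors $v\in U$ therefore shows that $\|P_U(\widehat G_p^1(v)-G_p(v))\|\le\xi$ for all such $v$. Step (b) now gives Item 1.

**Item 4.** Condition on the first batch. Define
$$\alpha=(y_e\psi_p)_{p\ni i},\qquad\Sigma=\mathbf E[\alpha\alpha^\top]+\mathrm{diag}(1/b_p),\qquad\beta=\Sigma^{-1/2}\alpha.$$
Then $\mathbf E\beta\beta^\top\preceq I$ and $\|\beta\|^2\le\sum_pb_p\psi_p^2\le kL/b$. The middle expression has mean at most $kL$. It depends only on $P_Ux$, so it is independent of $x^\perp=P_{U^\perp}x$. Hence $Z=\beta(x^\perp)^\top\mathbf 1\{\|x\|^2\le dL\}$ satisfies
$$\mathbf EZZ^\top\preceq dL\,I,\qquad\mathbf EZ^\top Z\preceq kL\,I,\qquad\|Z\|^2\le dkL^2/b.$$

The truncation changes the mean by at most $(\mathbf E[\|x\|^2\mathbf 1\{\|x\|^2>dL\}])^{1/2}\le n^{-1/2}$. By (10), $nb\ge kL^2$. So by Fact 3, the squared operator-norm error of the empirical mean of $\beta(x^\perp)^\top$ is $O(L^2(d+k)/n)\le\gamma\xi^4\tau$.

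Multiplying this error matrix on the left by $(\Sigma^{1/2}c)^\top$ bounds the left side of Item 4 by $\gamma\xi^4\tau\,c^\top\Sigma c$, for all $c$ at once. For $c\ge0$ we have $|c\cdot\alpha|\le\sum_pc_p\psi_p$, which gives Item 4.

A union bound over runs, rounds, probes and labels completes the proof. ∎

## 4 Distribution-Free Lower Bounds for Ulam Distance

### 4.1 Ulam Ranking Dimension

**Definition 4 (Ulam Ranking Dimension).** Points $x_1,\dots,x_M\in\mathbb R^d$ are *U-shattered* if there are rankings $\pi_a^+,\pi_a^-$ with $\Delta_{\rm Ul}(\pi_a^+,\pi_a^-)\ge1/4$ such that, for every $z\in\{\pm1\}^M$, some LSF maps each $x_a$ to $\pi_a^{z_a}$ without ties. Let $\dim_{\rm Ul}(d,k)$ be the largest such $M$.

**Lemma 4.** *If $M=\dim_{\rm Ul}(d,k)\ge2$, a learner as in Theorem 2 needs $\Omega(M/\epsilon)$ examples. Moreover, $\dim_{\rm Ul}(d,k)$ is superadditive in $d$ and is at least $d$.*

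*Proof.* On the shattered points, a binary label $z_a$ can be translated into the ranking $\pi_a^{z_a}$. Round each prediction of the learner to the nearer of $\pi_a^+$ and $\pi_a^-$. A wrongly rounded prediction is at distance at least $1/8$ from the truth. We thus learn the class of all binary functions on $M$ points to error $8\epsilon\le1/8$ under every marginal. This requires $\Omega(M/\epsilon)$ examples [EHKV89].

Shattered sets placed in disjoint coordinates are jointly shattered, which gives superadditivity. For $d=1$, an order and its reverse shatter one point. ∎

### 4.2 The Proof of Theorem 2: Lower Bound for LSFs

A *matching family* of size $M$, length $\ell$ and rank $D$ consists of vectors $p_a\in\mathbb F_2^\ell$ and $x_a,u_a\in\mathbb R^D$, for $a\in[M]$, such that
$$\big(\langle p_a,p_b\rangle=1\ \text{ and }\ x_a\cdot u_b\ne0\big)\iff a=b.$$

**Lemma 5 (From Matching Families to Rankings).** *If such a family exists and $k\ge2^\ell$, then $\dim_{\rm Ul}(D+\ell^2+1,k)\ge M$.*

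**Lemma 6** (after [FW81])**.** *Let $Q\ge2$ be a power of two, $t\ge1$, and $h\ge Q(t+1)-1$. There is a matching family with*
$$M=\binom h{Q(t+1)-1},\qquad\ell=\binom h{Q-1},\qquad D=\sum_{i\le t}\binom hi.$$

We first deduce the theorem from these two lemmas.

**Proof of Item 1.** Take $Q=2$, $h=\lfloor\log_2k\rfloor$ and $t=\lfloor0.15h\rfloor$, so that $\ell=h$. The binary entropy function satisfies $H(0.15)<0.6099$ and $H(0.3)>0.881$. For large $h$, we therefore have $D+\ell^2+1\le2^{0.61h}\le d$ and $M\ge2^{0.88h}$. By superadditivity,
$$\dim_{\rm Ul}(d,k)\ge\lfloor d/2^{0.61h}\rfloor\,2^{0.88h}=\Omega(d\,k^{0.27}).$$
For bounded $h$, use $\dim_{\rm Ul}(d,k)\ge d\ge2$. Lemma 4 finishes the proof. ∎

**Proof of Item 2.** Let $Q$ be the largest power of two with $Q^{6Q}\le d$. Take $t=Q-1$ and $h=Q^3$. Then $D+\ell^2+1\le Q^{6Q}\le d$, and in particular $2^\ell\le k$. Since $Q=\Theta(\log d/\log\log d)$,
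$$M=\binom{Q^3}{Q^2-1}\ge Q^{Q^2-1}=d^{\,\Omega(\log d/\log\log d)}.$$
Lemmas 4 and 5 give the result. ∎

**Proof of Lemma 5.** Index labels by $(q,c)$, where $q\in\mathbb F_2^\ell$ and $1\le c\le\lfloor k/2^\ell\rfloor$. This accounts for at least half of the labels. Let $\lambda_1,\lambda_2,\dots$ list the at most $\ell^2$ vectors of Hamming weight one or two in $\mathbb F_2^\ell$. For $z\in\{\pm1\}^M$ and a large number $B$, define rows and points by
$$W^z_{(q,c)}=\Big(B^2c,\ \ B\big((-1)^{\langle\lambda_j,q\rangle}\big)_j,\ \ \sum_bz_b(-1)^{\langle q,p_b\rangle}u_b\Big),$$
$$X_a=\Big(1,\ \ \big(2^j\,\mathbf 1\{\langle\lambda_j,p_a\rangle=0\}\big)_j,\ \ x_a\Big).$$
Each remaining label receives a row $(B^2c,0,0)$ with its own unused integer $c$.

Fix $a$, and note that $p_a\ne0$. The hyperplane orthogonal to $p_a$ is spanned by its vectors of weight one or two. Distinct sign patterns give distinct sums $\sum_j\pm2^j$. So the middle coordinates give $q$ and $q'$ the same score at $X_a$ exactly when $q'\in\{q,q+p_a\}$.

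For large $B$, the ranking at $X_a$ thus consists of the adjacent pairs $\{(q,c),(q+p_a,c)\}$ and the remaining labels, arranged in an order that does not depend on $z$. Within such a pair, the score difference is
$$\sum_bz_b(-1)^{\langle q,p_b\rangle}\big(1-(-1)^{\langle p_a,p_b\rangle}\big)(x_a\cdot u_b)=2z_a(-1)^{\langle q,p_a\rangle}(x_a\cdot u_a)\ne0.$$
Hence the entire ranking at $X_a$ depends only on $z_a$. Changing $z_a$ inverts at least $k/4$ disjoint pairs, so by (1) the points $X_a$ are U-shattered. ∎

**Proof of Lemma 6.** Index the family by the subsets $a\subseteq[h]$ of size $Q(t+1)-1$. Let $p_a$ be the indicator vector of the $(Q-1)$-subsets of $a$. Then $\langle p_a,p_b\rangle=\binom{|a\cap b|}{Q-1}\bmod2$. By Lucas's theorem, this equals $1$ exactly when $|a\cap b|=jQ-1$ for some $1\le j\le t+1$.

Expand the polynomial
$$P(y)=\prod_{j=1}^t\big(y-(jQ-1)\big)=\sum_{i\le t}\beta_i\binom yi.$$
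For $I\subseteq[h]$ with $|I|\le t$, set $x_a(I)=\beta_{|I|}\mathbf 1\{I\subseteq a\}$ and $u_b(I)=\mathbf 1\{I\subseteq b\}$. Then $x_a\cdot u_b=P(|a\cap b|)$. Among the intersection sizes above, this is nonzero exactly for $j=t+1$, that is, for $a=b$. ∎

## 5 The Proof of Theorem 3: Learning under Arbitrary Marginals

We learn the exact ranking on every set of $s=\lceil\sqrt k\rceil$ labels. Ties in a hypothesis are broken by label index.

On $N$ points, the restrictions of LSFs to an $s$-set $S$ are determined by the signs of at most $Ns^2$ linear forms in $ds$ variables. They therefore have at most $(Nk)^{O(ds)}$ behaviors. Let $\Lambda=C(ds\log(Nk)+\log(1/\delta))$ for a large constant $C$.

For matrices $W$ and $W'$, let $m_S(W,W')$ count the sample points at which their rankings differ on $S$. At each such point, take the lexicographically first inverted pair in $S$. Score $+1$ if the observed ranking agrees with $W$ on this pair, and $-1$ otherwise. Call the total $Z_S(W,W')$, so that $Z_S(W,W')=-Z_S(W',W)$.

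Given the points, $Z_S(W^\star,W')$ is a sum of $m=m_S(W^\star,W')$ independent signs, each of mean at least $\gamma$. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$, all $S$ and $W'$ satisfy
$$Z_S(W^\star,W')\ge\gamma m-\sqrt{2m\Lambda}\ge\gamma m/2-\Lambda/\gamma.$$

The learner outputs any $W$ with $Z_S(W,W')\ge-\Lambda/\gamma$ for all $S$ and $W'$. The target qualifies, so such a matrix exists. Taking $W'=W^\star$ shows that $m_S(W^\star,W)\le4\Lambda/\gamma^2$. When $\eta=0$, we may instead find a consistent $W$ by linear programming, and then $m_S(W^\star,W)=0$.

The relative VC bound [AST93] states that, with probability $1-\delta/2$, each set in a class with growth function $\Pi$ has probability at most twice its empirical frequency plus $O(\log(2\Pi(2N)/\delta)/N)$. Applied to the disagreement sets, it shows that for every $S$, the rankings $\sigma_W(x)$ and $\sigma_{W^\star}(x)$ differ on $S$ with probability $O(\Lambda/(\gamma^2N))$.

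Now fix $x$ and a maximum matching of $\nu\le k/2$ inverted pairs. A uniformly random $s$-set contains a given pair with probability $q=\frac{s(s-1)}{k(k-1)}=\Theta(1/k)$. It contains two given disjoint pairs with probability at most $q^2$. By the second moment method, it contains some pair of the matching with probability at least $\nu q/(1+\nu q)=\Omega(\nu/k)$.

Averaging over $x$ and using (1), we obtain $\mathbf E[\Delta_{\rm Ul}]=O(\Lambda/(\gamma^2N))$. This is at most $\epsilon$ for $N=\widetilde O(d\sqrt k/(\epsilon\gamma^2))$. ∎
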